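# The price of measured-state conditioned guarantees in linear stochastic model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the constraints of a linear system must be relaxed for chance constraints to hold in closed loop, conditioned on every state measured along the way. The reference is the minimal relaxation of the stochastic model predictive control problem initialized at that state. We consider i.i.d. zero-mean disturbances, $m$ polyhedral chance constraints with violation level $\varepsilon\le 1/8$, and nominal predictions whose peak halves within $T$ steps. Let $L=(1+\ln(mT)/\ln(1/\varepsilon))^{1/2}$ for Normal disturbances, and $L=(mT)^{1/2}$ for finite-variance disturbances with Chebyshev tightening. Allow the minimal relaxation to be exceeded by a factor $\alpha$ at feasible states and by a factor $\beta\ge\alpha$ elsewhere. First, we prove that, in the worst case and up to absolute constants, this is achievable if and only if $\alpha\beta\ge L$. The best uniform factor over all causal controllers is thus of order $\sqrt L$, and it is attained by re-planning with hysteresis. Second, for Normal disturbances, we prove that the worst-case factor is of order $L$ when the input depends only on the current state and time. Memory is therefore necessary to reach the optimal order.

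## 1 INTRODUCTION

Stochastic model predictive control (SMPC) allows constraints to be violated with a small probability. If the disturbance is unbounded, the measured state may leave the region where the optimal control problem is feasible. The designer must then decide what to do and what can still be promised. Two families of answers have been developed.

The first family relies on the previous solution. The nominal state may be reset to the measurement only when this is feasible [3, 4], interpolated [5], or never reset, as in indirect feedback [6] and related recent schemes [7, 8]. Closed-loop chance constraints conditioned on the initial state are available in this family, under unimodality and symmetry assumptions in [4, 5]. In [11] the conditioning is on the most recent feasible measurement. Reconditioning methods [9, 10] require the new plan to be as safe as the old one given the new information, which preserves the initial guarantee. None of these results compares the guarantee at an infeasible measured state with what a new plan could offer from that state.

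The second family always starts from the measurement and softens the constraints, see e.g. [12]. Fiacchini, Mammarella and Dabbene [1, 2] gave this approach a precise goal. They argue that a guarantee should depend on the state in which the system is found, whatever the time at which that state occurs. They inflate the constraints by the least factor $\gamma^\star(x_k)\ge1$ that restores feasibility, and ask for the inflated chance constraints conditioned on $x_k$. These conditional constraints are formulated on the predicted trajectory.

In closed loop the requirement is harder. The promise made at time $k$ must survive all later re-planning, and later re-planning must in turn honor the promises made at later states. We determine by how much $\gamma^\star$ has to be enlarged for all these promises to be compatible.

We allow an extra factor $\alpha$ at feasible states and $\beta\ge\alpha$ at the others. The class of problems is that of Section 2: linear dynamics, i.i.d. zero-mean noise, $m$ polyhedral chance constraints on the state-input pair, $\varepsilon\le1/8$, and halving time $T$. With $L$ as in the abstract, the worst-case trade-off is $\alpha\beta\asymp L$ (Theorem 1). For Normal noise, static feedback needs $\alpha\asymp L$ whatever the finite value of $\beta$ (Theorem 2). The optimal uniform factors $\alpha=\beta$ have the following orders.

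| Disturbance and tightening | Causal controllers | Static feedback |
|---|---|---|
| Normal, quantile | $\left(1+\frac{\ln mT}{\ln(1/\varepsilon)}\right)^{1/4}$ | $\left(1+\frac{\ln mT}{\ln(1/\varepsilon)}\right)^{1/2}$ |
| finite variance, Chebyshev | $(mT)^{1/4}$ | not determined here |

Thus the minimal relaxation cannot be delivered in closed loop, even within a universal constant. It can be delivered within a slowly growing factor, with no further dependence on the dimension and no symmetry of the constraints. The scheme that achieves this lies between the two families. It solves the usual SMPC problem at feasible states. At infeasible states it keeps the previous plan, unless a new one is better by a prescribed ratio. The constants are not optimized, and the results should be read as statements on growth rates.

It is well known that probabilistic constraints are not time-consistent [13, 14]. The closest quantitative work we know is [15], which studies multiplicative gaps between static and nested risk measures. We are not aware of earlier bounds on the constraint inflation that time consistency imposes on a controller. We borrow multiplicative hysteresis from supervisory control [16], the idea of hiding a signal among Gaussian coordinates from sparse detection [17], and the passage from multi-step to one-step drift from Markov chain theory [18].

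Section 2 formulates the problem and states the two theorems. Section 3 collects tail bounds. Section 4 presents the controllers and Section 5 the lower bounds. Section 6 lists open questions. The longer proofs are in the Appendix.

**Notation.** $\mathbb N_a^b$ denotes the integers between $a$ and $b$, and $a_\pm=\max\{\pm a,0\}$. For a random variable, $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. The standard Normal tail function is $\bar\Phi$. Subscripts denote time, and superscripts on states and inputs denote components. The symbol $\asymp$ means equality up to absolute constants.

## 2 Stochastic MPC

### 2.1 SMPC problem formulation

Consider the system

$$x_{k+1}=Ax_k+Bu_k+w_k,\tag{1}$$

where the $w_k$ are i.i.d. with zero mean and finite, possibly singular, covariance. The pair $y_k=(x_k,u_k)$ should lie in each of the polyhedra $\mathbb C_1,\dots,\mathbb C_m$ with probability at least $1-\varepsilon$, where $\varepsilon\in(0,1/8]$. Each $\mathbb C_j$ has the origin in its interior. Its gauge $g_j(y)=\inf\{\gamma>0: y\in\gamma\mathbb C_j\}$ is nonnegative, sublinear and piecewise linear. Separate state and input constraints correspond to $m=2$. Individual half-space constraints are also covered.

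Fix a horizon $N$ and a gain $K$ such that $A_K=A+BK$ is Schur. A *plan* $\mathbf c=(c_0,\dots,c_{N-1})$ prescribes $u_\ell=Kx_\ell+c_\ell$, with $c_\ell=0$ for $\ell\ge N$. For $\xi=(x,\mathbf c)$ define

$$\Psi\xi=\big(A_Kx+Bc_0,\,(c_1,\dots,c_{N-1},0)\big),\qquad H\xi=(x,Kx+c_0),$$

and let $Ew=(w,\mathbf 0)$ and $F=HE$. If the plan in $\xi_s$ is followed from time $s$ to time $t$, the state and the remaining plan become

$$\Psi^{t-s}\xi_s+Ee_{s,t},\qquad e_{s,t}=\sum_{i=s}^{t-1}A_K^{t-1-i}w_i.\tag{2}$$

The *peak* of the nominal prediction and its least value are

$$p(\xi)=\sup_{\ell\ge0}\max_j g_j(H\Psi^\ell\xi),\qquad \nu(x)=\min_{\mathbf c}p(x,\mathbf c).$$

The function $p$ is finite and sublinear.

**Assumption 1 (Halving time).** The integer $T\ge3$ satisfies $p(\Psi^T\xi)\le p(\xi)/2$ for all $\xi$.

Such a $T$ exists whenever $\bigcap_j\mathbb C_j$ is bounded. It suffices to add to $N$ the number of steps in which $A_K$ maps the maximal admissible set [19] into half of itself. Assumption 1 gives

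$$p(\xi)=\max_{\ell<T}\max_j g_j(H\Psi^\ell\xi),\qquad p(\Psi^i\xi)\le\min\{1,2^{1-i/T}\}\,p(\xi).\tag{3}$$

In particular, $\nu(x)$ is the value of a linear program, and the minimum is attained. We write $M=mT$.

Let $e_\infty=\sum_{i\ge0}A_K^iw_i$ be the stationary error, and set

$$\bar g_j(y)=\max\{g_j(y),g_j(-y)\},\qquad \sigma_r=\max_j\|\bar g_j(Fe_\infty)\|_r.$$

As in [1], we distinguish two ways of choosing the tightening radius $\rho$.

- *Normal case.* The noise is Normal, and $\rho$ is the least number with $\mathsf{Pr}\{g_j(Fe_\infty)>\rho\}\le\varepsilon$ for all $j$.
- *Generic case.* The noise is arbitrary, and $\rho=\sigma_2/\sqrt\varepsilon$ is the Chebyshev radius.

We assume $\rho\le1$, so that the tightened sets contain the origin. The *minimal relaxation* at $x$ is

$$\gamma^\star(x)=\max\{1,\ \nu(x)+\rho\},$$

and $x$ is *feasible* if $\gamma^\star(x)=1$. Given a quadratic cost $J_N$, strictly convex in $\mathbf c$, the SMPC problem is

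$$\min_{\mathbf c}\ J_N(x,\mathbf c)\quad\text{s.t.}\quad p(x,\mathbf c)\le\gamma^\star(x)-\rho.\tag{4}$$

In each of the two cases, $\mathcal P(m,T,\varepsilon)$ denotes the class of all problems satisfying these assumptions, in any dimension.

### 2.2 On measured-state conditioning in closed loop

A *controller* is any causal rule, possibly randomized. The states, inputs and random choices up to time $k$ generate $\mathcal F_k$, which is independent of $w_k,w_{k+1},\dots$ A controller is a *static feedback* if $u_k=\kappa_k(x_k)$, where the measurable maps $\kappa_k$ do not depend on $x_0$. Solving (4), or a soft-constrained version of it, at every step gives a static feedback.

**Definition 1 (Closed-loop factors).** Let $1\le\alpha\le\beta<\infty$. Set $\hat\gamma(x)=\alpha$ if $x$ is feasible, and $\hat\gamma(x)=\beta\gamma^\star(x)$ otherwise. A controller *has factors* $(\alpha,\beta)$ if its closed-loop trajectory satisfies

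$$\mathsf{Pr}\{y_{k+\ell}\in\hat\gamma(x_k)\,\mathbb C_j\mid\mathcal F_k\}\ge1-\varepsilon\quad\text{a.s.}\tag{5}$$

for every $x_0$, all $k,\ell\ge0$ and all $j$.

The case $\ell=0$ requires the applied input to respect the relaxed constraints. This corresponds to the soft initial bound of [1].

**Remark 1.** In [1], successive relaxations are linked by the condition $\mathbb E\{\gamma^\star(x_{k+1})\mid x_k\}\le\gamma^\star(x_k)$. Since $\gamma^\star\ge1$, at a feasible state this forces $x_{k+1}$ to be feasible almost surely. For nondegenerate Normal noise, that is impossible unless every state is feasible. Hence [1, Theorem 3] cannot hold as stated. We do not use it.

Define

$$L=\begin{cases}\big(1+\ln M/\ln(1/\varepsilon)\big)^{1/2}&\text{in the Normal case},\\ M^{1/2}&\text{in the generic case.}\end{cases}$$

Both theorems below hold for all $m\ge1$, $T\ge3$, $\varepsilon\in(0,1/8]$ and $1\le\alpha\le\beta<\infty$.

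**Theorem 1 (Causal controllers).** In both the Normal and the generic case:

(i) If $\alpha\beta\ge L$, every problem in $\mathcal P(m,T,\varepsilon)$ admits a controller with factors $(67\alpha,67\beta)$.

(ii) If $\alpha\beta<L/60$, some problem in $\mathcal P(m,T,\varepsilon)$ with $2m$ states admits no controller with factors $(\alpha,\beta)$.

**Theorem 2 (Static feedback).** In the Normal case:

(i) Every problem in $\mathcal P(m,T,\varepsilon)$ admits a time-invariant static feedback with factors $(330L,330L)$.

(ii) If $\alpha<L/60$, some problem in $\mathcal P(m,T,\varepsilon)$ admits no static feedback with factors $(\alpha,\beta)$.

The choice $\alpha=\beta=\sqrt L$ gives the best uniform order. The choice $\alpha=1$, $\beta=L$ gives a constant factor on the feasible region, which static feedback cannot guarantee over the class.

## 3 Tail bounds and minimal relaxation

Let $q=\bar\Phi^{-1}(\varepsilon)>1$. We use the standard bounds $e^{-2t^2}\le\bar\Phi(t)\le e^{-t^2/2}$ and $\bar\Phi(2t)\le e^{-3t^2/2}\bar\Phi(t)$, valid for $t\ge1$. They give

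$$\tfrac12\ln(1/\varepsilon)\le q^2\le2\ln(1/\varepsilon),\qquad \bar\Phi(2q)\le\varepsilon/2.\tag{6}$$

For $0<\delta\le\varepsilon$, define $R(\delta)=\delta^{-1/r}\sigma_r$, with $r=\ln(1/\delta)$ in the Normal case and $r=2$ in the generic case. In both cases $r\ge2$.

**Lemma 1.** In both cases, $R(\varepsilon/2)\le11\rho$ and $R(\varepsilon/(6M))\le14L\rho$. In the Normal case, also $R(\varepsilon/M)\le10L\rho$ and

$$\mathsf{Pr}\{g_j(Fe_\infty)>\rho(1+t/q)\}\le\bar\Phi(q+t),\qquad t\ge0.\tag{7}$$

*Proof.* In the generic case $R(\delta)=\rho\sqrt{\varepsilon/\delta}$, which suffices.

In the Normal case, (7) is the inequality of Landau and Shepp [21], and we recall its proof. Write $Fe_\infty=\Sigma\zeta$ with $\zeta$ standard Normal. The closed convex set $S=\{v:g_j(\Sigma v)\le\rho\}$ has Gaussian measure at least $1-\bar\Phi(q)$. It therefore contains the centered ball of radius $q$, since otherwise it would lie in a half-space of smaller measure. By sublinearity, $g_j(\Sigma\,\cdot)$ is $\rho/q$-Lipschitz. By the Gaussian isoperimetric inequality [20], the $t$-neighborhood of $S$ has measure at least $1-\bar\Phi(q+t)$. This proves (7).

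Thus $g_j(Fe_\infty)$ is stochastically dominated by $\rho(1+|Z|/q)$, with $Z$ a standard Normal scalar. By symmetry and $\|Z\|_r\le\sqrt r$, we get $\sigma_r\le\sqrt2\rho(1+\sqrt r/q)$. With (6),

$$R(\delta)\le e\sqrt2(1+\sqrt2)\,\rho\sqrt{\frac{\ln(1/\delta)}{\ln(1/\varepsilon)}}\le9.3\,\rho\sqrt{\frac{\ln(1/\delta)}{\ln(1/\varepsilon)}}.$$

For $\delta=\varepsilon/2$, $\varepsilon/(6M)$ and $\varepsilon/M$, the ratio of logarithms is at most $4/3$, $2L^2$ and $L^2$, respectively. ∎

The next result shows that, in the Normal case, our use of a constant tightening affects only the constants. Let $\gamma^{\rm aff}(x)$ be the infimum of the $\gamma\ge1$ for which some policy started at $x$ satisfies $\mathsf{Pr}\{y_\ell\in\gamma\mathbb C_j\}\ge1-\varepsilon$ for all $\ell$ and $j$. The policy may be any affine disturbance feedback during the first $N$ steps, followed by $u=Kx$.

**Proposition 1.** In the Normal case, $\gamma^\star/2\le\gamma^{\rm aff}\le2\gamma^\star$.

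*Proof.* Suppose such a policy achieves $\gamma$. Each $y_\ell$ is Normal, and a convex set of probability above $1/2$ contains the mean. The means form the nominal prediction of a plan, so $\nu(x)\le\gamma$. Also, $y_\ell\to Fe_\infty$ in law and $\gamma\mathbb C_j$ is closed, so $\rho\le\gamma$. Hence $\gamma^\star(x)\le2\gamma$.

Conversely, $e_\infty$ has the law of $e_{0,\ell}\pm e'$, with $e'$ independent and symmetric. By convexity, $g_j(Fe_{0,\ell})\le\max_\pm g_j(F(e_{0,\ell}\pm e'))$. Then (6) and (7) give $\mathsf{Pr}\{g_j(Fe_{0,\ell})>2\rho\}\le2\bar\Phi(2q)\le\varepsilon$. A plan attaining $\nu(x)$ therefore achieves $\max\{1,\nu(x)+2\rho\}\le2\gamma^\star(x)$. ∎

## 4 SMPC formulations

### 4.1 Re-planning with hysteresis

**Definition 2 (Hysteresis SMPC).** Choose a budget $b\ge0$ and a ratio $\theta\ge4$. At time $k\ge1$, let $\tilde\xi_k=\Psi\xi_{k-1}+Ew_{k-1}$ be the measured state paired with the shifted previous plan. At each time $k$:

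1. Compute $\nu(x_k)$.
2. If $k=0$, or $\nu(x_k)\le b$, or $\theta\nu(x_k)\le p(\tilde\xi_k)$, *re-plan*: set $\xi_k=(x_k,\mathbf c)$, where $\mathbf c$ minimizes $J_N(x_k,\cdot)$ subject to $p(x_k,\mathbf c)\le\max\{b,\nu(x_k)\}$.
3. Otherwise, set $\xi_k=\tilde\xi_k$.
4. Apply the input component of $H\xi_k$.

Each step needs one linear program and at most one quadratic program, and both are always feasible. For $b=1-\rho$, the quadratic program is (4). Formally, $\theta=1$ re-plans at every step, as in [1]. The value $\theta=\infty$ re-plans only at feasible states, in the spirit of [3, 4].

**Proposition 2.** Let $a(x)=b$ if $\nu(x)\le b$, and $a(x)=\theta\nu(x)$ otherwise. Let $\rho_\theta=(11+224L/\theta)\rho$. In both cases, the hysteresis SMPC satisfies, for all $x_0$, $k$, $\ell$ and $j$,

$$\mathsf{Pr}\{g_j(y_{k+\ell})\le a(x_k)+\rho_\theta\mid\mathcal F_k\}\ge1-\varepsilon.$$

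The proof is in Appendix A. Its idea is that the noise can raise the peak of a kept plan by about $L\rho$, because the peak is a maximum of $M$ terms. Such a rise affects any given constraint only with small probability. Re-planning may spread it over all constraints, but it is allowed only when it divides the peak by $\theta$ or brings it within the budget. Keeping plans thus costs a factor $\theta$, and replacing them costs $L\rho/\theta$.

*Proof of Theorem 1(i).* Take $b=1-\rho$ and $\theta=4\beta$. Then $\rho_\theta\le(11+56\alpha)\rho\le67\alpha\rho$. At a feasible state, $a(x)+\rho_\theta\le1-\rho+67\alpha\rho\le67\alpha$. At any other state, $a(x)+\rho_\theta\le4\beta\nu(x)+67\alpha\rho\le67\beta\gamma^\star(x)$. ∎

**Remark 2 (Unrelaxed constraints).** If $\rho_\theta\le1$, one can take $b=1-\rho_\theta$. The original chance constraints then hold in closed loop, conditioned on any time at which $\nu(x_k)\le b$.

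### 4.2 A static feedback

Consider the Normal case. Let $r=\ln(M/\varepsilon)$ and $\lambda=2^{-r/(2T)}$, and define the finite convex functions

$$V(\xi)=\sum_{i=0}^{2T-1}\lambda^{-i}\,\mathbb E\{p(\Psi^i\xi+Ee_{0,i})^r\},\qquad V^\star(x)=\inf_{\mathbf c}V(x,\mathbf c).$$

At a feasible state, use the solution of (4). At any other state, use a plan with $V(x,\mathbf c)<V^\star(x)+1$. Taking the first such plan in a fixed dense sequence makes the choice measurable. In either case, apply $u=Kx+c_0$.

**Proposition 3.** This feedback satisfies, for all $x_0$, $k$ and $\ell$,

$$\mathsf{Pr}\Big\{\max_j g_j(y_{k+\ell})\le30\big(\gamma^\star(x_k)+10L\big)\ \Big|\ \mathcal F_k\Big\}\ge1-\varepsilon.$$

The proof is in Appendix B. Theorem 2(i) follows because $\gamma^\star\ge1$ and $L\ge1$.

## 5 Lower bounds

In both constructions, an input can cancel a disturbance by loading a slowly recovering state $h$. One may think of the heat stored in a brake. We take $K=0$ and $u\in\mathbb R^m$, with constraints $-\underline u\le u^i\le D$, where $0<\underline u\le1\le D$.

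Since $y_k$ is $\mathcal F_k$-measurable and $\alpha\le\beta$, condition (5) with $\ell=0$ gives

$$y_k\in\beta\gamma^\star(x_k)\,\mathbb C_j\quad\text{a.s., for all }k\text{ and }j.\tag{8}$$

The next lemma shows that negative inputs can be made negligible.

**Lemma 2.** Fix $\alpha$, $\beta$, a finite set of initial states, and all problem data except $\underline u$. There is $\underline u\in(0,1]$ such that, for every controller with factors $(\alpha,\beta)$ and each of these initial states, the event

$$\mathcal N=\Big\{\sum_{k<T}\sum_i(u_k^i)_-\le1\Big\}$$

has probability at least $1-\varepsilon/2$.

*Proof.* The zero plan uses zero inputs, so $\gamma^\star(x)\le1+p(x,\mathbf 0)\le C(1+|x|)$ with $C$ independent of $\underline u$. By (8), $|u_k^i|\le D\beta C(1+|x_k|)$. Induction on (1) gives $\sum_{k<T}\beta\gamma^\star(x_k)\le Z$, where $Z$ is a finite function of $x_0$ and the noise. It depends neither on $\underline u$ nor on the controller. By (8) again, the sum defining $\mathcal N$ is at most $m\underline uZ$. Choose $\underline u$ so that $\mathsf{Pr}\{m\underline uZ>1\}\le\varepsilon/2$ for each initial state. ∎

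### 5.1 Arbitrary controllers

Let $x=(d,h)\in\mathbb R^m\times\mathbb R^m$, $N=1$, $D=4\beta$ and $\mu=2^{-1/(T-1)}$. Consider

$$\begin{gathered}d_{k+1}=\omega_k,\qquad h_{k+1}=\mu h_k+u_k,\\ \mathbb C_j=\{d^j-u^j\le1,\ \ h^i\le D\text{ and }-\underline u\le u^i\le D\text{ for all }i\}.\end{gathered}\tag{9}$$

The components $\omega_k^i$ are independent copies of a zero-mean scalar $\omega$, scaled so that $\rho=1$. After one nominal step only $h$ is nonzero. Hence $p(\Psi^T\xi)=p(\Psi\xi)/2$, and Assumption 1 holds. Choose $\underline u$ by Lemma 2 for $x_0=0$.

**Proposition 4.** If some controller for (9) has factors $(\alpha,\beta)$, then

$$\mathsf{Pr}\{\omega\ge20\alpha\beta\}\le4\varepsilon/M.$$

The proof is in Appendix C. Once a large disturbance is measured, the promise made at that state obliges the controller to cancel it. The resulting load on $h$ persists until time $T$, where it breaks the promise made at the origin.

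*Proof of Theorem 1(ii).* Suppose that a controller with factors $(\alpha,\beta)$ exists for (9), with $\omega$ chosen as follows.

In the Normal case, let $\omega$ have variance $1/q^2$, so that $\rho=1$. Proposition 4 gives

$$e^{-800\alpha^2\beta^2q^2}\le\bar\Phi(20\alpha\beta q)\le1/M.$$

By (6), $\ln M\le1600\alpha^2\beta^2\ln(1/\varepsilon)$, so $L\le41\alpha\beta$.

In the generic case, set $s=20\alpha\beta$. Let $\omega$ take each of the values $\pm s$ with probability $\varepsilon/(2s^2)$, and the value $0$ otherwise. Then $\sigma_2^2=\varepsilon$ and $\rho=1$. Proposition 4 gives $M\le8s^2$, so $L\le57\alpha\beta$.

Both conclusions contradict $\alpha\beta<L/60$. ∎

**Remark 3 (Symmetric sets).** The asymmetry of (9) is needed in our argument only for the dependence on $T$. Take $d_{k+1}=\omega_k$ alone, with $\mathbb C_j=\{|d^j-u^j|\le1,\ \|u\|_\infty\le4\beta\}$ and $\rho=1$. Then $\gamma^\star(d)\le1+\|d\|_\infty/(4\beta)$, and (8) gives $\|u_1\|_\infty\ge\frac34\|\omega_0\|_\infty-\beta$. The promise made at $x_0=0$ then forces $\mathsf{Pr}\{\|\omega_0\|_\infty>7\alpha\beta\}\le\varepsilon$. So the growth with $m$ persists for bounded symmetric constraints on the input and symmetric slabs on the output.

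### 5.2 Static feedback

Let $n=\lfloor T/3\rfloor$, $N=2n$, $D=8\alpha$ and $\mu=2^{-1/n}$. The state consists of $m$ delay lines of length $2n$ and a scalar $h$:

$$\begin{gathered}d_{k+1}^{i,l}=d_k^{i,l+1}+w_k^{i,l},\qquad h_{k+1}=\mu h_k+\sum_iu_k^i+w_k^h,\\ \mathbb C_j=\{d^{j,1}-u^j\le1,\ \ h\le D,\ \ -\underline u\le u^i\le D\text{ for all }i\}.\end{gathered}\tag{10}$$

Here $l\in\mathbb N_1^{2n}$ and $d^{i,2n+1}=0$. All noise components are independent and Normal, with variance $\tau^2=1/(32nq^2)$.

After $2n$ nominal steps only $h$ is nonzero, and it halves in $n$ more steps. So Assumption 1 holds. Since $1-\mu^2\ge3/(4n)$, the noise accumulated in any state has variance at most $2n\tau^2=1/(16q^2)$. By (6), $\rho\le1/2$.

For $i\in\mathbb N_1^m$ and $t\in\mathbb N_n^{2n-1}$, let $x^{(i,t)}$ be the state whose only nonzero entry is $d^{i,t+1}=4\alpha$. This pulse reaches the end of line $i$ at time $t$. The plan with the single nonzero entry $c_t^i=4\alpha$ has peak $1/2$, so each $x^{(i,t)}$ is feasible. Choose $\underline u$ by Lemma 2 for these $mn$ states.

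**Proposition 5.** If some static feedback for (10) has factors $(\alpha,\beta)$, then $L\le46\alpha$.

This proves Theorem 2(ii). The proof is in Appendix D. By time $n$ the pulse is hidden among many fluctuations of the same size, and the controller can afford to cancel only a few of them. The main difficulty is that the feedback sees the pulse early on, and could record its position in $h$. The proof bounds how much this can help.

## 6 Conclusion and future works

For the class of Section 2, we have determined up to absolute constants the worst-case inflation needed to make measured-state conditioned chance constraints hold in closed loop. The factors at feasible and infeasible states obey the trade-off $\alpha\beta\asymp L$, and one hysteresis parameter covers the whole curve. For Normal noise, the best uniform factor of static feedback is of the order of the square of the optimal one.

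Several questions remain open. We have not determined the factor of static feedback in the generic case, nor in a fixed state dimension, since (10) has about $2M/3$ states. Our lower bounds use constraints that couple state and input, and their dependence on $T$ uses asymmetric input bounds. Sharper constants and a bound on the closed-loop cost would also be valuable in applications.

## Appendix

### A Proof of Proposition 2

Fix $k$, condition on $\mathcal F_k$, and write $a=a(x_k)\ge b$. Definition 2 gives

$$p(\xi_k)\le a,\qquad p(\xi_s)\le\max\{b,\ p(\tilde\xi_s)/\theta\}\ \text{ at each re-planning time }s>k.\tag{11}$$

Indeed, a new plan has peak at most $\max\{b,\nu\}$. A plan is kept only when $\nu>b$ and its peak is below $\theta\nu$.

The last re-planning time before a given instant depends on the noise that follows it, so one cannot simply condition on it [5]. We bound the noise uniformly over all such times instead.

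**A.1 Noise variables.** For $t\ge k$ and $0\le i\le t-k$, let

$$S_{t,i}=Fe_{t-i,t}=\sum_{l=0}^{i-1}FA_K^lw_{t-1-l},\qquad W_{j,t}=\max_i\bar g_j(S_{t,i}).$$

For fixed $t$, the sequence $S_{t,i}$ is a martingale in $i$, distributed as the partial sums of $Fe_\infty$. By Jensen's inequality, $\bar g_j(S_{t,i})$ is a nonnegative submartingale with $L^r$ norm at most $\sigma_r$. Doob's inequalities give, for $r\ge2$ and $z>0$,

$$\mathsf{Pr}\{W_{j,t}>z\}\le(\sigma_r/z)^r,\qquad\|W_{j,t}\|_r\le2\sigma_r.\tag{12}$$

With $\mu=2^{-1/T}$, define

$$Y_t=\max_j\ \max_{k\le t'<t+T}\ \mu^{(t-t')_+}W_{j,t'}.$$

For $k\le s\le t\le t'$ we have $FA_K^{t'-t}e_{s,t}=S_{t',t'-s}-S_{t',t'-t}$. Together with (3) and the definition of $Y_t$, this gives

$$p(Ee_{s,t})\le2Y_t,\qquad g_j(Fe_{s,t})\le W_{j,t},\qquad\mu^{t-s}Y_s\le Y_t.\tag{13}$$

**A.2 A pathwise bound.** We claim that

$$p(\xi_s)\le a+4Y_s/\theta\tag{14}$$

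at $s=k$ and at every re-planning time $s>k$. If (14) holds at $s$, then (3) and (13) imply

$$p(\Psi^{t-s}\xi_s)\le\min\{1,2\mu^{t-s}\}(a+4Y_s/\theta)\le a+8Y_t/\theta,\qquad t\ge s.\tag{15}$$

The claim holds at $k$ by (11). Suppose it holds at $s$, and let $t$ be the next re-planning time. By (2), (13), (15) and $\theta\ge4$,

$$p(\tilde\xi_t)\le a+8Y_t/\theta+2Y_t\le a+4Y_t.$$

Then (11) gives $p(\xi_t)\le\max\{b,(a+4Y_t)/\theta\}\le a+4Y_t/\theta$. This proves the claim.

Now take any $t\ge k$. Let $s$ be the last re-planning time in $(k,t]$, or $s=k$ if there is none. Then $y_t=H\Psi^{t-s}\xi_s+Fe_{s,t}$, and so

$$g_j(y_t)\le a+W_{j,t}+8Y_t/\theta.\tag{16}$$

**A.3 Probability estimate.** The variables $W_{j,t}$ and $Y_t$ are independent of $\mathcal F_k$. By (12), $W_{j,t}>R(\varepsilon/2)$ has probability at most $\varepsilon/2$.

For $r\ge2$ we have $1-\mu^r\ge1-4^{-1/T}\ge3/(4T)$. Bounding the maximum by a sum,

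$$\mathbb E\{Y_t^r\}\le m\Big(T+\frac1{1-\mu^r}\Big)(2\sigma_r)^r\le3M(2\sigma_r)^r.$$

By Markov's inequality, $Y_t>2R(\varepsilon/(6M))$ has probability at most $\varepsilon/2$. Outside these two events, (16) and Lemma 1 give $g_j(y_t)\le a+11\rho+224L\rho/\theta$. ∎

### B Proof of Proposition 3

Let $G=p^r$ and $(Pf)(\xi)=\mathbb E\{f(\Psi\xi+Ew_0)\}$, so that $V=\sum_{i<2T}\lambda^{-i}P^iG$. Set $\eta=10L$.

Each $FA_K^\ell e_{0,i}$ is distributed as a sum of some of the terms of $Fe_\infty$. By (3), Jensen's inequality and Lemma 1,

$$\|p(Ee_{0,i})\|_r\le M^{1/r}\sigma_r\le R(\varepsilon/M)\le\eta.$$

Hence $P^iG(\xi)\le(p(\Psi^i\xi)+\eta)^r$. It follows that

$$G\le V\le2T\,2^r(p+\eta)^r,\qquad P^{2T}G\le(p/4+\eta)^r\le2^{-r}G+(2\eta)^r.$$

Since $\lambda^{-2T}=2^r$,

$$PV=\lambda\,(V-G+2^rP^{2T}G)\le\lambda V+(4\eta)^r.$$

Let $\bar v=2T\,2^r(1+\eta)^r\ge1$, and let $\xi_k$ be the state paired with the selected plan. At a feasible state $p(\xi_k)\le1$, so $V(\xi_k)\le\bar v$. Thus $V(\xi_k)\le V^\star(x_k)+\bar v$ at every state. Since $V^\star(x_{k+1})\le V(\Psi\xi_k+Ew_k)$,

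$$\mathbb E\{V(\xi_{k+1})\mid\mathcal F_k\}\le\lambda V(\xi_k)+(4\eta)^r+\bar v.\tag{17}$$

Put $z=4(\gamma^\star(x_k)+\eta)$. As $r\ge2$ and $T\ge3$, each of $V^\star(x_k)$, $\bar v$ and $(4\eta)^r$ is at most $Tz^r/2$. Moreover $1-\lambda\ge1/(2T)$. Iterating (17) gives

$$\mathbb E\{p(\xi_{k+\ell})^r\mid\mathcal F_k\}\le(T+2T^2)z^r\le3T^2z^r.$$

By Markov's inequality, $p(\xi_{k+\ell})>e^2z$ has conditional probability at most $3T^2e^{-2r}\le3\varepsilon^2\le\varepsilon$. Finally, $\max_jg_j(y_{k+\ell})\le p(\xi_{k+\ell})$ and $4e^2<30$. ∎

### C Proof of Proposition 4

Start from the feasible state $x_0=0$. Write $\bar d_k=\max_i(d_k^i)_+$ and $\bar h_k=\max_i(h_k^i)_+$.

The plan $c_0^i=(d_k^i)_+$ has peak at most $(\bar h_k+\bar d_k)/D$. Hence $\beta\gamma^\star(x_k)\le\beta+(\bar h_k+\bar d_k)/4$, and (8) gives

$$u_k^i\ge d_k^i-\beta-(\bar h_k+\bar d_k)/4\quad\text{a.s.}\tag{18}$$

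Let $\mathcal G=\mathcal N\cap\{\bar h_T\le4\alpha\beta\}$. By Lemma 2, and by (5) with $k=0$ and $\ell=T$, we have $\mathsf{Pr}\{\mathcal G\}\ge1-3\varepsilon/2$.

On $\mathcal N$, we have $h_{k'}^i\ge\mu^{k'-k}h_k^i-1$ for $0\le k\le k'\le T$. Since $h_0=0$ and $\mu^{T-1}=1/2$, it follows that

$$h_k^i\ge-1,\qquad\bar h_k\le2(\bar h_T+1),\qquad k\in\mathbb N_1^T.$$

Take $k\in\mathbb N_1^{T-1}$ with $\bar d_k>0$, and an index $i$ attaining $\bar d_k$. By (18), on $\mathcal N$,

$$\bar h_{k+1}\ge\mu h_k^i+u_k^i\ge-1+\tfrac34\bar d_k-\beta-\tfrac14\bar h_k.$$

On $\mathcal G$ this gives

$$\tfrac34\bar d_k\le1+\beta+\tfrac52(4\alpha\beta+1)\le14.5\,\alpha\beta,$$

so $\bar d_k<20\alpha\beta$.

Thus, on $\mathcal G$, all of $m(T-1)\ge M/2$ independent copies of $\omega$ are below $20\alpha\beta$. With $\pi=\mathsf{Pr}\{\omega\ge20\alpha\beta\}$ and $\varepsilon\le1/8$,

$$e^{-\pi M/2}\ge(1-\pi)^{M/2}\ge1-3\varepsilon/2\ge e^{-2\varepsilon}.$$

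Therefore $\pi\le4\varepsilon/M$. ∎

### D Proof of Proposition 5

Let $\mathsf{Pr}_{i,t}$ be the closed-loop law from $x^{(i,t)}$. Define the events

$$\mathcal A_{i,t}=\Big\{u_t^i\ge2\alpha,\ \ \sum_{k=n}^t\sum_j(u_k^j)_+\le40\alpha^2\Big\}.$$

They depend only on the trajectory from time $n$ onward. On any trajectory,

$$\#\{(i,t):\mathcal A_{i,t}\text{ occurs}\}\le20\alpha.\tag{19}$$

Indeed, take the largest $t$ among the pairs that occur. Every pair that occurs contributes at least $2\alpha$ to the sum for that $t$.

**D.1 The delay lines.** The inputs do not affect the lines. Let $\mathsf Q$ be the law of the line state $d_n$ when $d_0=0$. It is Normal with independent coordinates.

Under $\mathsf{Pr}_{i,t}$, only the coordinate $d_n^{i,t+1-n}$ is shifted, by $4\alpha$, and its variance is $n\tau^2$. Let $\Lambda_{i,t}$ be the density of this law with respect to $\mathsf Q$, and set

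$$\chi^2=(4\alpha)^2/(n\tau^2)=512\alpha^2q^2.$$

Under $\mathsf{Pr}_{i,t}$, the variable $\ln\Lambda_{i,t}(d_n)$ is Normal with mean $\chi^2/2$ and variance $\chi^2$.

**D.2 The pulse must be cancelled.** Let $\zeta_k=\sum_{l<k}\mu^{k-1-l}w_l^h$. Under $\mathsf{Pr}_{i,t}$, consider the following events.

- The events $y_t\in\alpha\mathbb C_i$, $y_{t+1}\in\alpha\mathbb C_i$ and $\mathcal N$. By (5) and Lemma 2, their failure probabilities sum to at most $5\varepsilon/2\le5/16$.
- The events $d_t^{i,1}\ge3\alpha$, $|\zeta_{n-1}|\le1$ and $|\zeta_{t+1}|\le1$. The standard deviations involved are at most $1/4$, so the failure probabilities sum to at most $5\bar\Phi(4)$.
- The event $\Lambda_{i,t}(d_n)\le e^{\chi^2}$. It fails with probability $\bar\Phi(\chi/2)\le\bar\Phi(4)$.

With probability at least $1/2$, all of them hold. Assume that they do. Then $u_t^i\ge3\alpha-\alpha=2\alpha$.

Let $U=\sum_{k\le t}\sum_j(u_k^j)_+$. Since $\mu^{t-k}\ge1/4$ for $0\le k\le t$,

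$$8\alpha^2\ge h_{t+1}=\sum_{k\le t}\mu^{t-k}\sum_ju_k^j+\zeta_{t+1}\ge U/4-2.$$

Hence $U\le40\alpha^2$, and $\mathcal A_{i,t}$ occurs. Moreover, the variable

$$\hat h=h_n-w_{n-1}^h=\sum_{k<n}\mu^{n-1-k}\sum_ju_k^j+\mu\zeta_{n-1}$$

satisfies $|\hat h|\le U+2\le42\alpha^2$. We have shown that

$$\mathsf{Pr}_{i,t}\big\{\mathcal A_{i,t},\ |\hat h|\le42\alpha^2,\ \Lambda_{i,t}(d_n)\le e^{\chi^2}\big\}\ge1/2.\tag{20}$$

**D.3 A common reference law.** Let $\varphi_\tau$ be the centered Normal density with variance $\tau^2$, and define

$$\bar\varphi(h)=\sup_{|v|\le42\alpha^2}\varphi_\tau(h-v),\qquad Z=\int\bar\varphi=1+\frac{84\alpha^2}{\tau\sqrt{2\pi}}\le240\alpha^2q\sqrt n.$$

The noise $w_{n-1}^h$ is independent of $(\hat h,d_n)$. So, on $\{|\hat h|\le42\alpha^2\}$, the conditional density of $h_n$ given $(\hat h,d_n)$ is at most $\bar\varphi$, whatever the feedback has done before.

The feedback is static, so the closed loop is a Markov chain whose transition kernels do not depend on $x_0$. Let $f_{i,t}(x)$ be the probability of $\mathcal A_{i,t}$ when the chain is started from $x$ at time $n$. The last two events in (20) belong to $\mathcal F_n$. By the Markov property and the two density bounds,

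$$\frac12\le e^{\chi^2}\iint f_{i,t}(d,h)\,\bar\varphi(h)\,\mathrm dh\,\mathsf Q(\mathrm dd).$$

By (19), $\sum_{i,t}f_{i,t}\le20\alpha$ everywhere. Summing over the $mn$ pairs gives $mn/2\le20\alpha Ze^{\chi^2}$. Since $\alpha,q\ge1$,

$$m\sqrt n\le9600\,\alpha^3q\,e^{512\alpha^2q^2}\le e^{523\alpha^2q^2}.$$

Finally, $T\le5n$ gives $M\le5(m\sqrt n)^2$. With (6),

$$\ln M\le1048\alpha^2q^2\le2096\alpha^2\ln(1/\varepsilon).$$

Thus $L^2\le2097\alpha^2$, and $L\le46\alpha$. ∎

## References

[1] M. Fiacchini, M. Mammarella, F. Dabbene. Measured-state conditioned recursive feasibility for stochastic model predictive control. arXiv:2406.13522, 2024.

[2] M. Fiacchini, M. Mammarella, F. Dabbene. Recursive feasibility for stochastic MPC and the rationale behind fixing flat tires. arXiv:2504.17718, 2025.

[3] M. Farina, L. Giulioni, L. Magni, R. Scattolini. A probabilistic approach to model predictive control. *IEEE Conference on Decision and Control*, 2013.

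[4] L. Hewing, M. N. Zeilinger. Stochastic model predictive control for linear systems using probabilistic reachable sets. *IEEE Conference on Decision and Control*, 2018.

[5] J. Köhler, M. N. Zeilinger. Recursively feasible stochastic predictive control using an interpolating initial state constraint (extended version). arXiv:2203.01073, 2022.

[6] L. Hewing, K. P. Wabersich, M. N. Zeilinger. Recursively feasible stochastic model predictive control using indirect feedback. *Automatica*, 119:109095, 2020.

[7] C. Karam, M. Tacchi, M. Fiacchini. A stochastic tube-based MPC framework with hard input constraints. arXiv:2602.19867, 2026.

[8] J. Schießl, R. Ou, M. H. Baumann, T. Faulwasser, L. Grüne. Closed-loop analysis of linear stochastic MPC with risk-averse constraints. arXiv:2604.11183, 2026.

[9] K. Wang, S. Gros. Recursive feasibility of stochastic model predictive control with mission-wide probabilistic constraints. *IEEE Conference on Decision and Control*, 2021.

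[10] M. Bartos, A. Didier, J. Sieber, J. Köhler, M. N. Zeilinger. Stochastic MPC with online-optimized policies and closed-loop guarantees. arXiv:2502.06469, 2025.

[11] J. Teutsch, M. Leibold. Stochastic data-driven predictive control of linear systems with sub-Gaussian disturbances using causal predictors. arXiv:2609.26416, 2026.

[12] J. A. Paulson, E. A. Buehler, R. D. Braatz, A. Mesbah. Stochastic model predictive control with joint chance constraints. *International Journal of Control*, 93(1):126–139, 2020.

[13] P. Carpentier, J.-P. Chancelier, G. Cohen, M. De Lara, P. Girardeau. Dynamic consistency for stochastic optimal control problems. arXiv:1005.3605, 2010.

[14] Y. Chow, M. Pavone. A time consistent formulation of risk constrained stochastic optimal control. arXiv:1503.07461, 2015.

[15] D. A. Iancu, M. Petrik, D. Subramanian. Tight approximations of dynamic risk measures. arXiv:1106.6102, 2011.

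[16] J. P. Hespanha, D. Liberzon, A. S. Morse. Hysteresis-based switching algorithms for supervisory control of uncertain systems. *Automatica*, 39, 2003.

[17] L. Addario-Berry, N. Broutin, L. Devroye, G. Lugosi. On combinatorial testing problems. *Annals of Statistics*, 38, 2010.

[18] S. P. Meyn, R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.

[19] E. G. Gilbert, K. T. Tan. Linear systems with state and control constraints: the theory and application of maximal output admissible sets. *IEEE Transactions on Automatic Control*, 36, 1991.

[20] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30, 1975.

[21] H. J. Landau, L. A. Shepp. On the supremum of a Gaussian process. *Sankhyā A*, 32, 1970.
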